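# Myopic Strategies for Bandits with Censored Lifetimes: When Delay Replaces Exploration

Claude

*Autonomous unpublished manuscript*

## Summary

Each of $n$ patients receives one of a fixed number of treatments. Lifetimes have proportional hazards with bounded hazard ratios, and are comparable in length to the trial. The baseline hazard is known and varies as $u^{\beta-1}$ with time $u$ since treatment. The myopic strategy gives every patient the treatment with the lowest observed death rate. Its worst-case regret is shown to be of exact order $n^{1/(\beta+1)}$ for $\beta<1$, $\sqrt n\log n$ for $\beta=1$, and $n^{\beta/(\beta+1)}$ for $\beta>1$. The minimax regret is of order $\max(\sqrt n,n^{\beta/(\beta+1)})$. So the myopic strategy, whose regret is linear when responses are immediate, has the optimal rate if and only if $\beta>1$. Constant hazard is the critical case. There it misses the minimax rate by exactly one logarithm, and it has the optimal Bayes rate for bounded prior densities. For two treatments and an unknown baseline, following the sign of the log-rank statistic gives the same upper bounds up to a power of $\log n$.

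## 1. Introduction

Suppose that patients enter a clinical trial one at a time, that each receives an irreversible treatment, and that the response is survival time. A physician concerned only with the present patient will use whichever treatment looks best. This is the myopic strategy. The standard objection is that a good treatment with a bad start may be dropped and never reconsidered. For Bernoulli arms with immediate responses this happens with probability bounded away from zero, and regret grows linearly (Banihashem, Hajiaghayi, Shin, and Slivkins, 2023). Efficient strategies therefore give some patients an apparently inferior treatment for the sake of later ones.

Response delay is usually counted as a further obstacle to adaptive allocation (Simon, 1977; Armitage, 1985). Eick (1985, 1988) formulated a bandit with censored geometric lifetimes and called the living patients on an arm its *information bank*. He showed that the myopic selection is optimal when the bank is sufficiently large at the outset. A real trial begins with an empty bank. I ask whether the myopic strategy builds a large enough bank by itself. If it does, then a dropped treatment continues to be tested, and little is lost by treating each patient as well as present knowledge allows.

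Other conditions under which myopic strategies succeed include diverse covariates (Kannan et al., 2018; Bastani, Bayati, and Khosravi, 2021), very many arms (Bayati et al., 2020), and known relations among the arms (Slivkins, Xu, and Zuo, 2025). None of these is present here. Bandits in which the delay is the reward have been studied by Tang, Wang, and Zheng (2024) and Schlisselberg et al. (2024). The bounds in the latter paper, which assume no hazard structure, contain a term of the order of a mean lifetime. That term is of order $n$ in the present setting. Xu, Lu, and Song (2026) obtain sublinear regret in the Cox model using strategies that explore deliberately. Data-dependent allocation for exponential lifetimes goes back to Flehinger and Louis (1971), and Rosenberger and Seshaiyer (1997) use the log-rank statistic to bias a randomization. I know of no earlier regret rates for purely myopic allocation with censored lifetimes.

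### 1.1. Distributional Assumptions

Patients arrive at times $0,1,\dots,n-1$, and there are $K\ge2$ arms. A patient's *age* is the time since treatment. Given the assignments as they are made, lifetimes are drawn independently, and a patient on arm $i$ has hazard $\lambda_ih(u)$ at age $u$. Deaths are observed when they occur. The vector $\lambda$ lies in $[a,b]^K$, where $0<a<b<\infty$. Some of the $\lambda_i$ may be known, but at least one is not.

I assume that, for some $\beta>0$ and positive constants $c_0,C_0$,

$$c_0\,u^{\beta-1}n^{-\beta}\le h(u)\le C_0\,u^{\beta-1}n^{-\beta},\qquad 0<u\le n. \tag{1.1}$$

Thus $H(u)=\int_0^uh$ is of order $(u/n)^\beta$. This is the usual large-sample scheme for survival trials, in which the accrual period and the lifetime distributions are fixed and the arrival rate grows. It covers Weibull and gamma baselines with shape $\beta$. Any baseline hazard bounded away from zero and infinity on the scale of the trial has $\beta=1$. The baseline is known except in Section 6.

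When $h=1/n$ the integer part of a lifetime is geometric with parameter $\theta=e^{-\lambda_i/n}$. With two arms, one of them known, this is Eick's model with uniform discounting and exactly observed times of death.

Put $\Delta_i=\lambda_i-\min_j\lambda_j$, and let $N_i(t)$ be the number of patients given arm $i$ before time $t$. The *regret* of a strategy $\tau$ is

$$R(\tau,\lambda)=\sum_i\Delta_i\,E[N_i(n)].$$

For exponential or Weibull lifetimes, $nR$ is within constant factors of the total expected lifetime lost through not knowing the best arm.

### 1.2. Summary of Results

The following orders are exact, for fixed $K$, as $n\to\infty$.

| Shape of hazard | Minimax regret | Worst-case myopic regret |
|---|---|---|
| $\beta<1$ | $\sqrt n$ | $n^{1/(\beta+1)}$ |
| $\beta=1$ | $\sqrt n$ | $\sqrt n\,\log n$ |
| $\beta>1$ | $n^{\beta/(\beta+1)}$ | $n^{\beta/(\beta+1)}$ |

Section 2 defines the myopic strategy, and Section 3 gives the martingale inequalities used to study it. Theorem 4.3 proves the upper bounds in the last column. Theorem 5.1 gives the middle column, and Theorem 5.5 shows that the upper bounds are attained. For $\beta=1$ these theorems also give the order of the regret as a function of the treatment difference. A difference of order $n^{-1/4}$ is worst, whereas the customary $n^{-1/2}$ costs only $\sqrt n$. Corollary 5.2 treats Bayes regret, and Theorem 6.2 treats two arms with an unknown baseline.

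## 2. Notation

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $K,a,b,\beta,c_0,C_0$ unless otherwise stated. Throughout, $n$ is sufficiently large. Define

$$\nu=n^{\beta/(\beta+1)},\qquad G(m)=\frac{m^{\beta+1}}{n^\beta}=\Big(\frac m\nu\Big)^{\beta+1},\qquad R_n^*=\max(\nu,\sqrt n).$$

The expected number of deaths by time $m$ is of order $G(m)$, so the first deaths occur at times of order $\nu$. Note that $G(m)\le m$ for $m\le n$, and $G^{-1}(x)\ge\min(x,n)$.

### 2.1. The Myopic Strategy

Let $T_j$ be the lifetime of the patient arriving at time $j$. Let $F_i(t)$ be the number of deaths on arm $i$ by time $t$. The *exposure* of arm $i$ is

$$S_i(t)=\sum_{j<t,\ j\text{ on arm }i}H\big(T_j\wedge(t-j)\big).$$

For an unknown arm let $\hat\lambda_i=F_i/S_i$, with $0/0=0$. For a known arm let $\hat\lambda_i=\lambda_i$.

The *myopic strategy* $\tau_M$ selects an arm with the smallest $\hat\lambda_i$. Ties go to an arm with the fewest patients, and remaining ties are settled by any fixed rule. When $h$ is constant, $\tau_M$ maximizes total observed survival time per death. That ratio is the posterior expected lifetime under a flat prior for $\lambda_i$ on $(0,\infty)$.

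### 2.2. The Exposure Clock

I use the standard random time change. Take independent Poisson processes $\Pi_i$ with rates $\lambda_i$. Let $S_i$ grow at a rate equal to the sum of $h(\text{age})$ over the living patients on arm $i$, and set $F_i(t)=\Pi_i(S_i(t))$. At each jump, use an auxiliary random variable to choose the patient who dies, with probabilities proportional to $h(\text{age})$. Every patient then has the prescribed hazard, so this constructs the trial under any strategy.

Put $M_i(x)=\Pi_i(x)-\lambda_ix$. Let $\mathcal F^i_x$ be generated by $\Pi_i$ on $[0,x]$, all the other Poisson processes, and all auxiliary variables. The trial can be run from this information until $S_i$ exceeds $x$. Hence, if $T\le n$ is a stopping time of the trial, then $S_i(T)$ is a bounded stopping time for $(\mathcal F_x^i)$.

The exponential martingale gives, for $0<\eta\le C$,

$$P\{|M_i(x)|\ge\eta x\text{ for some }x\ge y\}\le2e^{-c\eta^2y}. \tag{2.1}$$

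Also, $E\sup_{x\le y}|M_i(x)|^k\le C_ky^{k/2}$ for $y\ge1$. Summing over dyadic blocks shows that, for fixed $\delta>0$, every moment of

$$W_i=\sup_{x\ge0}\frac{|M_i(x)|}{\sqrt g\,(1+x/g)^{1/2+\delta}} \tag{2.2}$$

is bounded uniformly in $g\ge1$.

### 2.3. Patients and Exposure

The first lemma says that an arm with many patients must have much exposure, and that an arm with few patients gains exposure slowly. Write $\beta'=\max(1,1/\beta)$ and $L_i(\eta)=\sup\{x:M_i(x)\le-\eta x\}$.

**Lemma 2.1.** *The following hold under every strategy.*

*(a) At integer times, $N_i\le F_i+CG^{-1}(S_i)$.*

*(b) Let $0<\eta\le b$. The number of selections of arm $i$ made while $\hat\lambda_i\le\lambda_i-\eta$ is at most $1+CG^{-1}(L_i(\eta))$. Its expectation is at most $CR_n^*/\eta$.*

*(c) Suppose arm $i$ has at most $m$ patients while its exposure grows from $x$ to $x+w$, where $w\le x$. The time this takes is at least*

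$$c\,m\,\{x/G(m)\}^{1/\beta}(w/x)^{\beta'}.$$

**Proof.** The $N_i-F_i$ survivors have distinct positive integer ages. So $S_i\ge cG(N_i-F_i)$, which is (a).

In (b) the arm may be assumed unknown. At the last such selection, $S_i\le L_i(\eta)$ and $F_i\le\min(bS_i,n)\le CG^{-1}(S_i)$. The first assertion follows from (a). By (2.1), $EL_i(\eta)\le C\eta^{-2}$. The second assertion now follows from Jensen's inequality and

$$\eta\min\{n,\nu\eta^{-2/(\beta+1)}\}\le CR^*_n. \tag{2.3}$$

Inequality (2.3) is immediate for $\beta\ge1$. For $\beta<1$ its left side is largest at $\eta=n^{-1/2}$.

For (c), let $z$ be the time taken. If $\beta\le1$, each patient contributes at most $C(z/n)^\beta$, so $w\le CG(m)(z/m)^\beta$. If $\beta>1$, then $h\le CH^{1-1/\beta}/n$. Hölder's inequality bounds the rate of growth of $S_i$ by $Cm^{1/\beta}x^{1-1/\beta}/n$. Each of these bounds rearranges to (c). □

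Successive patients on an arm have independent lifetimes, each exceeding $n$ with probability at least $e^{-bH(n)}\ge c$. By the binomial tail bound, there are constants $c_1,C_1$ such that the following event has probability at least $1-n^{-\beta-2}$:

> $\mathcal A$: for every $i$ and every $m$ with $C_1\log n\le m\le N_i(n)$, at least $c_1m$ of the first $m$ patients on arm $i$ are alive at time $n$.

### 2.4. Phases

In proving upper bounds I label the arms so that arm 1 is best. Let $t_m$ be the first integer $t$ with $N_1(t)=m$, or $n$ if there is none. Put $\sigma_m=S_1(t_m)$.

For $m$ a power of 2, *phase $m$* consists of the integer times $t=t_m+u$ with $u\ge0$ and $t<t_{2m}$. At such a time $t\ge m+u$. If $\mathcal A$ occurs and $m\ge C_1\log n$, arm 1 has at least $c_1m$ survivors with distinct ages exceeding $u$. Therefore

$$S_1(t_m+u)\ge c\,s(m,u),\qquad\text{where } s(m,u)=m\Big(\frac{m+u}n\Big)^\beta. \tag{2.4}$$

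## 3. Inequalities for a Stopped Poisson Process

In this section $M$ is a compensated Poisson process with rate in $[a,b]$, and $\sigma$ is a bounded stopping time. Define

$$\phi(\sigma)=E[M(\sigma)^+]=E[M(\sigma)^-].$$

This is nondecreasing in $\sigma$. Each excursion of $M$ above zero begins with a jump, at a time $\alpha_j$, to a height $y_j\in(0,1]$. It ends with a continuous return to zero. Thus

$$M(x)^+=\sum_{\alpha_j\le x}y_j+\int_0^x1\{M(z-)>0\}\,dM(z), \tag{3.1}$$

and so $\phi(\sigma)=E\sum_{\alpha_j\le\sigma}y_j$.

### 3.1. Bounds in Terms of $\phi$

Part (a) of the next lemma is a version of the weak-type inequality of Burkholder (1966).

**Lemma 3.1.** *(a) For $x\ge1$, $P\{\sigma\ge x\}\le C\phi(\sigma\wedge x)/\sqrt x$.*

*(b) For $0<\varepsilon\le b$, $E\int_0^\sigma1\{M(x)>\varepsilon x\}\,dx\le C\phi(\sigma)/\varepsilon$.*

**Proof.** Let $\rho$ be the minimum of $\sigma$, $x$, and the first time that $|M|\ge\sqrt x$. Then $E|M(\rho)|\le2\phi(\sigma\wedge x)$, and

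$$aE\rho\le E[M(\rho)^2]\le(\sqrt x+1)E|M(\rho)|.$$

If $\sigma\ge x$, then $\rho=x$ or $|M(\rho)|\ge\sqrt x$. Markov's inequality gives (a).

For (b), consider an excursion beginning at height $y$. By optional stopping, its mean time to leave $(0,1+1/\varepsilon)$ is at most $Cy/\varepsilon$, and it leaves at the top with probability at most $y\varepsilon$. In that event, the expected further time for which $M(x)>\varepsilon x$ is at most

$$\int_0^\infty P\{M(z)+2+1/\varepsilon>\varepsilon z\}\,dz\le C\varepsilon^{-2},$$

by (2.1). The excursion therefore contributes at most $Cy/\varepsilon$ in conditional expectation. Sum over the excursions begun by time $\sigma$. □

### 3.2. Stopping Before a Dip

Fix $0<\delta<1/2$ and $x_0\ge1$. For $k\ge0$ put

$$x_k=2^kx_0,\qquad d_k=2^{-\delta k}\sqrt{x_k}.$$

A *dip* of index $k$ is an interval $[x,x+d_k^2]$, with $x_k\le x\le x_{k+1}$, throughout which $M\le-d_k$.

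The next lemma is the main tool. If $\sigma$ occurs before any dip is completed, then $\phi(\sigma)$ is determined up to a constant by what happens before $x_0$. The lemma is related to the fact that a boundary growing polynomially slower than $\sqrt x$ does not alter the order of a first-passage tail (Uchiyama, 1980; Denisov, Sakhanenko, and Wachtel, 2018).

**Lemma 3.2.** *If $\sigma\le X$ for a constant $X$, then*

$$\phi(\sigma)\le C\phi(\sigma\wedge x_0)+bX\,P\{[0,\sigma]\text{ contains a dip}\},$$

*where $C$ depends only on $a$, $b$, and $\delta$.*

**Proof.** Let $\sigma'$ be the minimum of $\sigma$ and the first time a dip is completed. Since $M^-\le bX$ on $[0,X]$, it suffices to prove $\phi(\sigma')\le C\phi(\sigma'\wedge x_0)$. Write $\phi_k=\phi(\sigma'\wedge x_k)$. I will show that

$$\phi_{k+1}-\phi_k\le Cd_k\,P\{\sigma'>x_k\}. \tag{3.2}$$

Starting at $x_k$, wait until $M\le0$, and then run a *round* of length $(1+1/a)d_k^2$. Afterwards wait again until $M\le0$, run another round, and so on. No excursion begins during a wait. By (3.1), the conditional mean of the sum of the $y_j$ within a round is the conditional mean of $M^+$ at its end. This is at most $Cd_k$.

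Call a round successful if $M$ is at least $d_k$ below its starting value throughout the last $d_k^2$ units of the round. The probability of success is at least some $c>0$, uniformly in $d_k\ge1$. For large $d_k$ this follows from the invariance principle. For bounded $d_k$ it is enough that the round contain no jump.

A successful round cannot end before $\sigma'\wedge x_{k+1}$. The expected number of rounds up to the first success is at most $1/c$. This proves (3.2).

Lemma 3.1(a) now gives $\phi_{k+1}\le(1+C2^{-\delta k})\phi_k$, and the product of these factors converges. □

## 4. The Regret of the Myopic Strategy

### 4.1. The Bank of the Best Arm

In this subsection arm 1 is best and unknown, and $\phi$ refers to $M_1$. The first lemma controls the start of the trial.

**Lemma 4.1.** *Suppose that, as long as arm 1 has had no death, the strategy selects another arm $i$ only when $N_i\le N_1$. Put $x_*=mH(Km\wedge n)$, so that $x_*\le CG(m)$. If $\Pi_1(x_*)=0$, then $\sigma_m\le x_*$ and $F_1(t_m)=0$. In particular,*

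$$P\{F_1(t_m)>0\}\le CG(m). \tag{4.1}$$

**Proof.** Up to time $t_m\wedge Km$ the exposure of arm 1 is at most $x_*$, so arm 1 has no death. During this period no other arm can receive more than $m$ patients. Hence $t_m\le Km$. □

The strategy $\tau_M$ satisfies this hypothesis. Now fix $\delta\in(0,1/6]$ so small that

$$p:=\frac1\beta-2\delta\beta'\;>\;q:=\frac{1+2\delta}{(1-2\delta)(\beta+1)}. \tag{4.2}$$

This is possible because $1/\beta>1/(\beta+1)$. That inequality expresses the fact that a dropped arm gains exposure more slowly than an arm in use. Consequently, a dip in the dropped arm outlasts any run of luck in its competitors.

**Proposition 4.2.** *Under $\tau_M$, for every $m\ge1$,*

$$\phi(\sigma_m)\le C\min\{G(m),\sqrt{G(m)}\}.$$

**Proof.** Let $m'=\max(m,\lceil\nu\rceil)$ and $g=G(m')\ge1$. With $W_i$ as in (2.2), put

$$W=1+\max_{i\ne1}W_i,\qquad x_0=g\,(C_2W^3)^{1/(p-q)},$$

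where $C_2\ge1$ is a large constant. Then $x_0$ is $\mathcal F_0^1$-measurable. I claim that $[0,\sigma_m]$ contains no dip.

Suppose it contains one of index $k$, and put $r=x_k/g$. Since $r\ge2^k$, we have $d_k\ge r^{-\delta}\sqrt{x_k}$. By Lemma 2.1(c), the number of patients arriving while $S_1$ crosses the dip is at least

$$cm'r^p-1. \tag{4.3}$$

At most $m'$ of them receive arm 1.

During the dip $S_1\le3x_k$, so $\hat\lambda_1\le\lambda_1-\eta$ with $\eta=g^{-1/2}r^{-1/2-\delta}/3$. Another arm $i$ can then be selected only if $\hat\lambda_i\le\lambda_i-\eta$. If $x\ge g$ and $M_i(x)\le-\eta x$, then (2.2) gives $(x/g)^{1/2-\delta}\le CWr^{1/2+\delta}$. Hence

$$L_i(\eta)\le CgW^3r^{(1+2\delta)/(1-2\delta)}.$$

By Lemma 2.1(b), the other arms receive at most $Cm'W^3r^q$ of the patients counted in (4.3). It follows that $r^{p-q}\le CW^3$. But $r^{p-q}\ge C_2W^3$, a contradiction when $C_2$ is large.

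Apply Lemma 3.2 conditionally on $\mathcal F^1_0$ to get

$$\phi(\sigma_m)\le CE[M_1(\sigma_m\wedge x_0)^-].$$

For $m\ge\nu$ the right side is at most $CE\sqrt{x_0}\le C\sqrt{G(m)}$. For $m<\nu$ we have $Ex_0\le C$. Since $x_0$ is independent of $\Pi_1$, Lemma 4.1 bounds the right side by

$$CE[\sigma_m\wedge x_0]\le C\big(x_*+P\{\Pi_1(x_*)>0\}\,Ex_0\big)\le CG(m).\qquad\square$$

### 4.2. Upper Bounds

For $\Delta>0$ define

$$\psi_n(\Delta)=\sqrt n\,\big\{1+\log^+\min(1/\Delta,\ \Delta\sqrt n)\big\}.$$

Its maximum is of order $\sqrt n\log n$ and occurs at $\Delta=n^{-1/4}$.

**Theorem 4.3.** *Assume (1.1). For every $\lambda\in[a,b]^K$,*

$$R(\tau_M,\lambda)\le\begin{cases}Cn^{1/(\beta+1)},&\beta<1,\\[2pt] C\sum_{i:\Delta_i>0}\psi_n(\Delta_i),&\beta=1,\\[2pt] Cn^{\beta/(\beta+1)},&\beta>1.\end{cases}$$

**Proof.** Fix an inferior arm $i$ and put $\varepsilon=\Delta_i/2$. Call an integer time *bad* if $\hat\lambda_1>\lambda_1+\varepsilon$. Whenever arm $i$ is selected, either the time is bad or $\hat\lambda_i\le\lambda_i-\varepsilon$. By Lemma 2.1(b), selections of the second kind cost at most $CR_n^*$. If arm 1 is known, there are no bad times. Otherwise it remains to bound $\varepsilon$ times the expected number of bad times. The complement of $\mathcal A$ contributes at most $C$.

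*The case $\beta\ne1$.* Let $m_0$ be the least power of 2 exceeding $C_1\log n$. A bad time requires a death on arm 1. By (4.1), the times before $t_{m_0}$ contribute at most

$$CnG(m_0)\le Cn^{1-\beta}(\log n)^{\beta+1},$$

which is within the stated bound.

At a bad time $M_1(S_1)>\varepsilon S_1$. For $m\ge m_0$, apply (2.4) and Markov's inequality at the stopping time $S_1((t_m+u)\wedge t_{2m})\le\sigma_{2m}$. This gives

$$\varepsilon P\{\mathcal A,\ t_m+u\text{ is a bad time in phase }m\}\le C\phi(\sigma_{2m})/s(m,u).$$

By Proposition 4.2 the total is at most $CQ$, where

$$Q=\sum_m\min\{G(m),\sqrt{G(m)}\}\sum_{u=0}^n\frac1{s(m,u)}$$

and $m$ runs over the powers of 2 up to $n$.

The inner sum is at most $Cn/m$ if $\beta<1$, at most $C(n/m)\log n$ if $\beta=1$, and at most $Cm/G(m)$ if $\beta>1$. When $\beta\neq1$, the resulting bounds on the terms decrease geometrically on both sides of $m=\nu$. Thus

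$$Q\le Cn/\nu\quad(\beta<1),\qquad Q\le C\sqrt n\log^2n\quad(\beta=1),\qquad Q\le C\nu\quad(\beta>1). \tag{4.4}$$

This proves the theorem for $\beta\ne1$.

*The case $\beta=1$.* We may assume $\varepsilon\ge n^{-1/2}$, since otherwise arm $i$ costs at most $2\sqrt n$. Now let $m_0$ be the least power of 2 exceeding $C_3(\log n+1/\varepsilon)$, with $C_3$ large. By (4.1), the times before $t_{m_0}$ contribute at most $C\varepsilon m_0^2\le C\sqrt n$.

Suppose $\mathcal A$ occurs and $t$ lies in phase $m\ge m_0$. Then $S_1(t)\ge cm^2/n$, and $S_1$ increases by at least $w=cm/n$ between $t$ and $t+1$. The process $M_1$ falls at rate at most $b$, and $\varepsilon m\ge C_3$. So if $t$ is bad, then $M_1(x)>\varepsilon x/2$ throughout $[S_1(t),S_1(t)+w]$. The number of bad times in phase $m$ is therefore at most $CnO_m/m$, where

$$O_m=\int_0^{\sigma_{2m}}1\{M_1(x)>\varepsilon x/2\}\,dx.$$

There are three bounds on its mean:

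$$EO_m\le C\phi(\sigma_{2m})/\varepsilon,\qquad EO_m\le C/\varepsilon^2,\qquad EO_m\le1+C\sqrt m\,\phi(\sigma_{2m}).$$

The first is Lemma 3.1(b), and the second follows from (2.1). The third follows by integrating Lemma 3.1(a), because $O_m\le\sigma_{2m}\le Cm$.

By Proposition 4.2, phase $m$ contributes at most $Cm$ when $m<\sqrt n$. When $m\ge\sqrt n$ it contributes at most

$$C\sqrt n\,\min\Big\{1,\ \frac{\sqrt n}{\varepsilon m},\ \varepsilon\sqrt m\Big\}.$$

These bounds decrease geometrically outside the range $\max(\sqrt n,\varepsilon^{-2})\le m\le\sqrt n/\varepsilon$. The ratio of the endpoints of this range is $\min(1/\varepsilon,\varepsilon\sqrt n)$. So the sum is at most $C\psi_n(\Delta_i)$. □

## 5. Comparison with Optimal Strategies

### 5.1. Minimax and Bayes Regret

Put $\lambda_0=(a+b)/2$. For $0<\Delta\le(b-a)/2$, let $\Lambda(\Delta)$ be the set of $\lambda\in[a,b]^K$ for which every $\Delta_i$ is either $0$ or $\Delta$. Strategies may be randomized, and they may use $n$, $h$, and the hazards of the known arms.

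**Theorem 5.1.** *Under (1.1),*

$$cR_n^*\le\inf_\tau\sup_\lambda R(\tau,\lambda)\le CR_n^*.$$

*Moreover, every strategy satisfies*

$$\sup_{\lambda\in\Lambda(\Delta)}R(\tau,\lambda)\ge c\Delta\min\{n,\nu\Delta^{-2/(\beta+1)}\}. \tag{5.1}$$

**Proof.** Give one unknown arm the rate $\lambda_0+\Delta$ or $\lambda_0-\Delta$, and give all others the rate $\lambda_0$. The first $t$ selections depend on that arm's Poisson process only through its restriction to $[0,tH(t)]$. The Kullback–Leibler divergence between their two laws is thus at most $C\Delta^2G(t)$.

Take $t=\min\{n,\lfloor c\nu\Delta^{-2/(\beta+1)}\rfloor\}$ with $c$ small. The total variation distance is then at most $1/2$, so the two regrets sum to at least $\Delta t/2$. This proves (5.1). Taking $\Delta=n^{-1/2}$ and $\Delta=(b-a)/2$ gives the minimax lower bound.

For $\beta>1$ the upper bound is in Theorem 4.3. For $\beta\le1$, first give $\lceil\sqrt n\rceil$ patients to each arm. Afterwards select an arm minimizing $\hat\lambda_i-\sqrt n/N_i$. If an inferior arm $i$ is selected in this second stage, then

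$$N_i\le\frac{4\sqrt n}{\Delta_i},\quad\text{or}\quad\hat\lambda_i\le\lambda_i-\frac{\Delta_i}4,\quad\text{or}\quad\hat\lambda_1>\lambda_1+\frac{\Delta_i}2+\frac{\sqrt n}{N_1}.$$

The first two possibilities cost at most $C\sqrt n$, using Lemma 2.1(b).

The third can occur only in a phase $m\ge\sqrt n/2$, where it implies $M_1(S_1)>\eta S_1$ with $\eta=(\Delta_i+\sqrt n/m)/2$. On $\mathcal A$, (2.4) gives $S_1\ge cm(m+u)/n$. By (2.1), the expected number of such times in phase $m$ on $\mathcal A$ is at most

$$\sum_{u\ge0}2e^{-c\eta^2m(m+u)/n}\le\frac{Cn}{m\eta^2}\le C\min\Big\{m,\frac n{m\Delta_i^2}\Big\}.$$

The sum over powers of 2 is at most $C\sqrt n/\Delta_i$. □

The next result compares the myopic strategy with the Bayes strategy, which is the one found by dynamic programming.

**Corollary 5.2.** *Assume (1.1) with $\beta\ge1$. Fix the known rates and a prior $\mu$ for the unknown rates, all with values in $[a,b]$, such that no arm is best with probability one. If $\beta=1$, assume also that $\mu$ has a bounded density. Then the minimal Bayes regret and the Bayes regret of $\tau_M$ are both of exact order $n^{\beta/(\beta+1)}$. The constants may depend on $\mu$ and the known rates.*

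**Proof.** The upper bound follows by integrating Theorem 4.3. For $\beta=1$, a bounded density makes $1\{\Delta_i>0\}\log^+(1/\Delta_i)$ integrable.

Until the first death, the selections of any strategy do not depend on the unknown rates. Given those rates and the strategy's randomization, the probability of no death by time $\nu$ is at least $c$. So the Bayes regret is at least $c\nu\min_iE_\mu\Delta_i$. □

### 5.2. Lower Bounds for the Myopic Strategy

To show that Theorem 4.3 is sharp for $\beta\le1$, I exhibit paths on which the best arm is dropped for a long time. The first step is a lower bound of the classical order $X^{-1/2}$ for staying above a moving boundary. A proof is included because uniformity in $g$ is needed.

**Lemma 5.3.** *Let $M$ be as in Section 3, and let $B\ge1$ and $1\le g\le X$. Given the path up to $g/2$, on the event $|M(g/2)|\le B\sqrt g$, the probability that*

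$$M(x)\ge B\sqrt g\,(x/g)^{1/3}\ \text{ on }[g,X],\qquad M(g)\le C_B\sqrt g,\qquad M(X)\le C_B\sqrt X \tag{5.2}$$

*is at least $c_B\sqrt{g/X}$. The constants depend only on $a$, $b$, and $B$.*

**Proof.** Let $D\ge\max(4,2B)$ be a large constant. Put $y_k=2^kD\sqrt g$ and $z_k=2^{-k/4}y_k/8$. With conditional probability at least $c_B$, $M(g)\in[y_0,3y_0/2]$. This follows from the central limit theorem for large $g$, and from positivity of the Poisson probabilities for bounded $g$.

Stage $k$ begins with $M\in[y_k,3y_k/2]$ and ends when $M$ leaves $(z_k,2y_k)$. Stage 0 begins at $g$. A stage *succeeds* if the exit is at the top and takes at most $(72/a)2^{k/4}y_k^2$ units. In that case the next stage begins.

By optional stopping, the probability of an exit at the top is at least $(y_k-z_k)/(2y_k+1)$, and the mean duration is at most $9y_k^2/a$. So stage $k$ succeeds with probability at least $\frac12(1-\frac12 2^{-k/4})$. The first $k$ stages therefore all succeed with probability at least $c2^{-k}$.

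During a successful stage $k$ we have $x\le CD^22^{9k/4}g$. The boundary in (5.2) is then at most $CBD^{2/3}2^{3k/4}\sqrt g$. For large $D$ this is below $z_k=D2^{3k/4}\sqrt g/8$.

Stop at the beginning of the first stage $k$ with $y_k\ge D\sqrt X$. For this $k$, $2^k\le2\sqrt{X/g}$. By Kolmogorov's inequality, with probability at least $1/2$ the process moves by less than $D\sqrt X/2$ during the next $X$ units. All of (5.2) then holds. □

For an unknown arm $i$, let $P_i$ denote probability when $\lambda_i=\lambda_0-\Delta$ and all other rates equal $\lambda_0$.

**Proposition 5.4.** *Let $\beta\le1$. There is a constant $C_4\ge1$ with the following property. If $m$ and $t$ are integers with $\nu\le m\le t/2$, $t\le n$, and $\Delta^2m(t/n)^\beta\le1$, then under $\tau_M$ some unknown arm $i$ satisfies*

$$P_i\{N_i(t)\le C_4m\}\ge c\,(m/t)^{\beta/2}.$$

**Proof.** Work first under the law $P_0$ for which all rates equal $\lambda_0$. If some arm is known, let $i$ be any unknown arm and let $\mathcal C$ be the sure event. Otherwise choose $i\in\{1,2\}$ so that $\mathcal C=\{N_i(2m)\le m\}$ has probability at least $1/2$.

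Take $g=CG(m)\ge1$, with $C$ large enough that $2mH(2m)\le g/2$. Then $\mathcal C\in\mathcal F^i_{g/2}$. Define $W_j$ by (2.2) with $\delta=1/6$. For a sufficiently large constant $B_0$, the event

$$\mathcal C\cap\{\max_{j\ne i}W_j\le B_0\}\cap\{|M_i(g/2)|\le B_0\sqrt g\}$$

has probability at least $1/4$. Let $\mathcal E$ be its intersection with (5.2) for $M_i$, where $X=g+C_4mH(t)$. The constants $C_4$ and $B\ge B_0$ are fixed below, in that order. By Lemma 5.3,

$$P_0(\mathcal E)\ge c_B(m/t)^{\beta/2}.$$

On $\mathcal E$, Lemma 2.1(a) bounds the number of selections of arm $i$ made while $S_i<g$ by

$$1+bg+C_B\sqrt g+CG^{-1}(g)\le C_4m.$$

Since $g\le Cm$ and $m\ge\nu\to\infty$, the constant $C_4$ can be chosen independently of $B$.

I claim that on $\mathcal E$ there are no other selections of arm $i$ before time $t$. Suppose the first occurs at time $s<t$. Then $s>2m$ and $g\le S_i(s)\le C_4mH(s)\le X$. By (5.2),

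$$\hat\lambda_i(s)\ge\lambda_0+cBg^{-1/2}(s/m)^{-2\beta/3}, \tag{5.3}$$

with $c$ independent of $B$. If some arm is known, this already contradicts the selection of arm $i$.

If no arm is known, the other arms have received at least $\max(m,s-C_4m)\ge cs$ patients. So $N_j(s)\ge cs$ for some $j\ne i$. Also $F_j\le bS_j+B_0(g+S_j)^{2/3}$. Since $G(s)\le s$ and $g\le Cs$, Lemma 2.1(a) forces $S_j(s)\ge cG(s)\ge cg(s/m)^{\beta+1}$. Then $W_j\le B_0$ gives

$$\hat\lambda_j(s)\le\lambda_0+Cg^{-1/2}(s/m)^{-(\beta+1)/3}.$$

Because $2\beta\le\beta+1$, this is less than the right side of (5.3) when $B$ is large. The claim follows.

Thus $N_i(t)\le C_4m$ on the set of paths $\mathcal E\in\mathcal F^i_X$. On this set $\Pi_i(X)\le\lambda_0X+C\sqrt X$. Since $\Delta^2X\le C$, the likelihood ratio of $P_i$ to $P_0$ on $\mathcal E$ is

$$e^{\Delta X}(1-\Delta/\lambda_0)^{\Pi_i(X)}\ge\exp(-C\Delta\sqrt X-C\Delta^2X)\ge c.\qquad\square$$

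**Theorem 5.5.** *Under (1.1), $\sup_\lambda R(\tau_M,\lambda)$ is of exact order $n^{1/(\beta+1)}$ if $\beta<1$, $\sqrt n\log n$ if $\beta=1$, and $n^{\beta/(\beta+1)}$ if $\beta>1$. If $\beta=1$ and $n^{-1/2}\le\Delta\le(b-a)/2$, then*

$$c\,\psi_n(\Delta)\le\sup_{\lambda\in\Lambda(\Delta)}R(\tau_M,\lambda)\le C\psi_n(\Delta). \tag{5.4}$$

**Proof.** The upper bounds are in Theorem 4.3. The lower bound for $\beta>1$ is in Theorem 5.1.

For $\beta\le1$, apply Proposition 5.4 with $t$ a power of 2 and $t\ge4C_4m$. When $N_i(t)\le C_4m$, at least $t/4$ of the patients arriving in $[t/2,t)$ miss arm $i$. The regret incurred in this interval, summed over the laws $P_i$, is therefore at least

$$c\,\Delta\,t\,(m/t)^{\beta/2}. \tag{5.5}$$

If $\beta<1$, take $m=\lceil\nu\rceil$, $\Delta=m^{-1/2}$, and $t\in(n/2,n]$. Since $(\nu/n)^\beta=1/\nu$, (5.5) is at least $cn/\nu=cn^{1/(\beta+1)}$.

If $\beta=1$, take $m=\lfloor n/(\Delta^2t)\rfloor$. The required conditions hold whenever

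$$2\sqrt{C_4n}/\Delta\le t\le\min\{n,\sqrt n/(2\Delta^2)\}.$$

This range contains at least $\log_2\min(1/\Delta,\Delta\sqrt n)-C$ powers of 2. The corresponding intervals are disjoint, and (5.5) is at least $c\sqrt n$ for each. Sum over the intervals and divide by $K$. This gives (5.4) when the logarithm exceeds a large constant, and (5.1) gives it otherwise. Finally, take $\Delta=n^{-1/4}$. □

## 6. An Unknown Baseline Hazard

Now let $K=2$, with both rates unknown. The baseline satisfies (1.1), but neither $h$ nor $\beta$ is known.

Let $Y_i(t,u)$ count the patients $j<t$ on arm $i$ with $T_j\wedge(t-j)\ge u$, and put $Y=Y_1+Y_2$. Let $F(t,du)$ count, by age, all deaths observed up to time $t$. With $0/0=0$, the log-rank statistic is

$$U(t)=F_1(t)-\int\frac{Y_1(t,u)}{Y(t,u)}\,F(t,du).$$

The strategy $\tau_L$ selects arm 1 if $U<0$ and arm 2 if $U>0$. If $U=0$ it selects an arm with the fewest patients. It has no tuning constants and does not use $n$.

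Interchanging the arms changes the sign of $U$, so assume $\Delta=\lambda_2-\lambda_1>0$. In this section $\ell$ denotes a power of $\log n$ whose exponent may change from line to line.

### 6.1. Approximating the Log-rank Statistic

With staggered entry, $U$ need not be a martingale even when $\Delta=0$ (Sellke and Siegmund, 1983). The next lemma shows that, after centering, it is close to the martingale of an arm that has a small share of the patients. Put

$$I(t)=\int_0^t\frac{Y_1Y_2}{Y}(t,u)\,dH(u).$$

I use Bernstein's inequality in the following form (see van de Geer, 1995). A martingale starting at zero, with jumps bounded by 1 and predictable variation at most $V$, exceeds $z$ in absolute value at a given time with probability at most $2\exp\{-z^2/(2V+2z)\}$.

**Lemma 6.1.** *Under any strategy there is an event $\mathcal A'\subset\mathcal A$, of probability at least $1-2n^{-\beta-2}$, on which the following hold for $i=1,2$ and all integers $1\le t\le n$.*

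*(a) $|M_i(S_i)|\le\ell(\sqrt{S_i}+1)$.*

*(b) $U+\Delta I=M_1(S_1)-\rho_1=-M_2(S_2)+\rho_2$, where $|\rho_i|\le\ell\big(\sqrt{N_iS_i/t}+1\big)$.*

*(c) If $N_i\le t/2$, then $I\ge cS_i-\ell$.*

**Proof.** Since $S_i\le Cn$, part (a) follows from Bernstein's inequality at integer exposures and monotonicity of $\Pi_i$.

For (b), define

$$Z_t(v)=F(t,(0,v])-\int_0^v(\lambda_1Y_1+\lambda_2Y_2)\,dH.$$

The two identities hold with $\rho_i=\int(Y_i/Y)\,dZ_t$.

For fixed $v<v'$, the difference $Z_t(v')-Z_t(v)$ is a martingale in calendar time $t$. It is the compensated count of deaths at ages in $(v,v']$. For $v'\le t$ its predictable variation is at most $b(t-v+1)\{H(v')-H(v)\}$. Apply Bernstein's inequality on a grid of $O(n)$ ages that includes the integers and has $H$-spacing at most $1/n$. Between adjacent grid points the compensator changes by at most $b$, and the count is monotone. So, with the required probability,

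$$|Z_t(v')-Z_t(v)|\le\ell\Big(\sqrt{(t-v+1)\{H(v')-H(v)\}}+1\Big) \tag{6.1}$$

for all integers $v<t\le n$ and all real $v'\in[v,t]$.

For $v$ with $Y(t,v)\ge1$, put $J_t(v)=\int_{(0,v]}dZ_t/Y$. On $\mathcal A$,

$$Y_i(t,u)\ge c_1N_i(t-u)-\ell. \tag{6.2}$$

Hence $Y(t,u)\ge(t-u+1)/\ell$ wherever $Y(t,u)\ge1$.

Split $(0,v]$ at the points $t-2^k$, $k\ge0$. On a resulting piece $(v_1,v_2]$, put $w=t-v_1+1$. There $1/Y$ is monotone and at most $\ell/w$. Also

$$\{H(v_2)-H(v_1)\}/w\le CH(v)/t.$$

This is immediate if $v_1\le t/2$, and it follows from (1.1) otherwise. Integrate by parts on each of the $O(\log n)$ pieces and use (6.1) to obtain

$$|J_t(v)|\le\ell\Big\{\sqrt{H(v)/t}+\frac1{t-v+1}\Big\}.$$

Now $\rho_i$ is the sum of $J_t(T_j\wedge(t-j))$ over the patients $j$ on arm $i$. The square roots sum to at most $\sqrt{N_iS_i/t}$ by the Cauchy–Schwarz inequality. The remaining terms sum to at most $\sum_{j<n}1/(j+1)$. This proves (b).

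For (c), suppose $N_i(t)\le t/2$ and $u\le t/4$. At time $t-u$ the other arm has at least $t/4\ge N_i(t-u)/2$ patients. Since $Y_1Y_2/Y\ge\min(Y_1,Y_2)/2$, (6.2) gives

$$I\ge c\int_0^{t/4}N_i(t-u)\,dH(u)-\ell.$$

The integrand is nonincreasing, and $H(t/4)\ge cH(t)$. So the integral is at least $c\int_0^tN_i(t-u)\,dH(u)\ge cS_i(t)$. □

### 6.2. The Regret of the Log-rank Strategy

**Theorem 6.2.** *For two arms, under (1.1),*

$$\sup_{\lambda\in[a,b]^2}R(\tau_L,\lambda)\le n^{\max(1,\beta)/(\beta+1)}(\log n)^C.$$

*Consequently, for every $\beta\ge1$ the single strategy $\tau_L$ is minimax up to a power of $\log n$, even among strategies that know the baseline hazard.*

**Proof.** If arm 1 has had no death, then $U\le0$. So Lemma 4.1 applies to $\tau_L$. I first show that

$$\phi(\sigma_m)\le\ell\min\{G(m),\sqrt{G(m)}\}. \tag{6.3}$$

Take $\delta$, $m'$, and $g$ as in Proposition 4.2. Let $x_0=g(\log n)^{C_5}$ with $C_5$ large. Suppose that $\mathcal A'$ occurs and $[0,\sigma_m]$ contains a dip of index $k$. Put $r=x_k/g$.

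At an integer time $t$ during the dip, $x_k\le S_1\le m'H(t)$, so $t\ge cm'r^{1/\beta}$. Also $S_1\le3x_k$. By Lemma 6.1(b),

$$U(t)\le\sqrt{x_k}\,\big\{-r^{-\delta}+\ell r^{-1/(2\beta)}+\ell r^{-1/2}\big\},$$

where $\ell$ does not depend on $C_5$. By (4.2), $\delta<\min\{1/2,1/(2\beta)\}$. Thus $U(t)<0$ when $C_5$ is large, and every patient counted in (4.3) receives arm 1. There are more than $m$ of them, a contradiction.

So a dip lies in $[0,\sigma_m]$ only outside $\mathcal A'$. Apply Lemma 3.2 with $X=Cn$. Its error term is at most $Cn^{-\beta-1}\le G(m)$. The last paragraph of the proof of Proposition 4.2 now gives (6.3).

It remains to count the selections of arm 2 at times $t\ge1$ on $\mathcal A'$. At each of them $U(t)\ge0$.

*Times with $N_2\le t/2$.* Lemma 6.1 gives $\Delta S_2\le\ell(\sqrt{S_2}+1)$. Hence both $S_2$ and $F_2$ are at most $\ell/\Delta^2$. Lemma 2.1(a), applied at the last such selection, bounds their number by $\ell\nu\Delta^{-2/(\beta+1)}$. By (2.3) they cost at most $\ell R_n^*$.

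*Times with $N_1<t/2$.* Here arm 1 must have had a death. Let $m_0$ be the least power of 2 exceeding $C_1\log n$. By (4.1), the times before $t_{m_0}$ cost at most $\ell n^{1-\beta}$. At later times Lemma 6.1 gives

$$c\Delta S_1\le M_1(S_1)^++\ell\sqrt{N_1S_1/t}+\ell.$$

If $t=t_m+u$ lies in phase $m$, divide by $S_1$ and use (2.4), $t\ge m+u$, and $\Delta\le b$. This yields

$$\Delta\le\ell\,\frac{M_1(S_1(t))^++1\{F_1(t_{2m})>0\}}{s(m,u)}+\ell\min\{1,G(m+u)^{-1/2}\}.$$

Sum over the selections and take expectations. By (6.3) and (4.1), the first terms contribute at most $\ell Q$. The second terms contribute at most $\ell R^*_n$, since there are $O(\log n)$ phases and

$$\sum_{v=1}^n\min\{1,G(v)^{-1/2}\}\le CR_n^*\log n.$$

The stated bound follows from (4.4), and the final assertion follows from Theorem 5.1. □

## 7. Discussion

When lifetimes are comparable to the length of the trial, the information bank can replace deliberate experimentation. Whether it does so at the optimal rate depends on the hazard soon after treatment. For $\beta>1$, deliberate experimentation improves the worst-case regret by at most a constant factor. For $\beta<1$, where deaths are concentrated early, it gains a power of $n$, although the myopic regret is still sublinear. As $\beta\downarrow0$ the myopic exponent tends to 1, its value for immediate responses. Eick's constant hazard lies exactly between the two regimes.

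The results concern orders of magnitude for a fixed number of arms, without discounting, and they depend on proportional hazards. For an unknown baseline I have treated only two arms and have not determined the power of the logarithm. I have also not considered inference at the end of the trial or selection bias, each of which may be a reason to randomize.
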